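# Study of the Least Mutual Coupling Attainable with k Uniform Subarrays under the Maximum Inter-Element Spacing Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The IMISC array joins six uniform linear arrays (ULAs) to obtain about $2Q^2/3$ uniform degrees of freedom (uDOF) from $Q$ sensors, but its coupling leakage does not tend to zero. We determine, up to constant factors, how far this leakage can be lowered under the maximum inter-element spacing constraint. With coupling at all distances, the least leakage of $k\ge5$ concatenated ULAs at this uDOF level has order $Q^{-1/2+1/(2^{k-3}-2)}$. Four ULAs cannot reach this uDOF level, five cannot have vanishing leakage, and for six the optimal order is $Q^{-1/3}$. A closed-form array attains the bound. The optimal order is also found for banded coupling, uniformly in the bandwidth. Without a band limit, $(1+o(1))\log_2\log Q$ ULAs are necessary and sufficient to reach the leakage floor $Q^{-1/2}$.

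**Index Terms:** Sparse array, uniform degrees of freedom, coupling leakage, maximum inter-element spacing constraint, lower bound.

## I. Introduction

Sparse arrays (SAs) allow radar and sonar systems to locate more sources than they have sensors. Two quantities guide their design: the uniform degrees of freedom (uDOF) of the difference coarray (DCA), and the mutual coupling (MC) between nearby sensors. Many designs place a few uniform linear arrays (ULAs) end to end, so that a short inter-element spacing (IES) set describes the whole array.

The nested array [2] uses two ULAs and has about $Q^2/2$ uDOF with $Q$ sensors. Super nested arrays [3] and arrays based on the maximum IES constraint (MISC) [4] reduce its MC. ULA fitting [5] reduces MC by widening the spacing of a base layer, which then needs more sub-ULAs.

The improved MISC (IMISC) array of Shi, Li and de Lamare [1] uses six ULAs and has about $2Q^2/3$ uDOF, the same leading term as Wichmann's rulers [6]. Later designs in this line include the seven-ULA EMISC array [7] and the six-ULA GENAMS array [8]. Both IMISC and EMISC have about $Q/3$ sensor pairs at distance 2, so their coupling leakage stays bounded away from zero. Further reduction of MC is left as future work in [1]. Larger uDOF constants are available from Singer difference sets [9], [10], but those arrays are not concatenations of a fixed number of ULAs.

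This work finds the optimal order of the leakage for each number of ULAs. We construct a dilated MISC (DMISC) array that keeps six ULAs and the leading term $2Q^2/3$, and whose leakage is $O(Q^{-1/3})$. We extend it to more ULAs and prove matching lower bounds. To our knowledge, neither such lower bounds nor a six-ULA array with this uDOF and vanishing leakage has been published.

The layout of our five long ULAs comes from [1], [6]. The new feature is that the spacing of the two dense ULAs can be any even number. Joining ULAs with coprime spacings is a known device [11], and three end-to-end levels were used to lower MC in [12].

## II. Coarray Concept and Mutual Coupling

### A. Difference Coarray Model

An array is a set of integers $p_0<\dots<p_{Q-1}$. Its IES set is the sequence $g_i=p_i-p_{i-1}$, and its DCA is $\mathbb D=\{p_i-p_l\}$. If $L$ is the largest integer with $\{0,\dots,L\}\subset\mathbb D$, then $\mathrm{uDOF}=2L+1$.

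A **$k$-ULA array** is one that splits into at most $k$ blocks of consecutive sensors, each of which is a ULA. The gaps between blocks are arbitrary, and a block with one sensor has IES $\infty$. The array is **of MISC type** if its maximum IES is at most $Q$. IMISC is a 6-ULA array of MISC type.

### B. Coupling Leakage

We use the model of [1]. The MC matrix $\mathbf A$ has unit diagonal. Its entry for two sensors at distance $n$ has modulus $|a_1|/n$ if $n\le D$ and is zero otherwise, where $0<|a_1|<1$ is fixed. We assume $11\le D\le\infty$ and allow $D$ to depend on $Q$.

Let $w(n)$ count the sensor pairs at distance $n$. The leakage $E=\|\mathbf A-\mathrm{diag}(\mathbf A)\|_F/\|\mathbf A\|_F$ satisfies

$$E^2=\frac{2|a_1|^2K}{Q+2|a_1|^2K},\qquad K=\sum_{1\le n\le D}\frac{w(n)}{n^2}.\tag{1}$$

If $L\ge1$, then $K\ge1$, so $E$ is at least of order $Q^{-1/2}$. The symbol $\asymp$ denotes equality up to positive factors independent of $Q$ and $D$.

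**Lemma 1.** Let $G=\sum_{i:\,g_i\le D}g_i^{-2}$. Then $G\le K\le\pi^2G/6$, and hence $E\asymp\sqrt{G/Q}$.

*Proof.* Adjacent pairs give $K\ge G$. If a lag $n\le D$ is a sum of $l$ consecutive spacings $g_i$, convexity gives $n^{-2}\le l^{-3}\sum g_i^{-2}$. Each spacing occurs in at most $l$ such sums, so $K\le G\sum_l l^{-2}$. The last claim follows from (1) and $G\le Q$. ∎

## III. Proposed DMISC Array

Choose integers $b\ge1$, $v\ge1$ and $s\ge3$ with $\gcd(s,2b)=1$. Put

$$t=s+2b,\qquad M=s+t,\qquad r=\frac{s+1}{2},\qquad q=\frac{t-1}{2}.$$

Write $g^{[n]}$ for $n$ consecutive spacings equal to $g$. The DMISC array has the IES set

$$\mathbb S_{\rm DMISC}=\big\{(2b)^{[q-1]},\ b,\ s^{[q]},\ M^{[v]},\ t^{[r]},\ (2b)^{[q]},\ \mathbb T\big\}.\tag{2}$$

The *tail* $\mathbb T$ has $j\ge0$ levels. For $j=0$ it is empty and we require $b=1$. For $j\ge1$, choose integers $1=c_1<c_2<\dots<c_{j+1}=2b$ with consecutive terms coprime, and set

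$$\mathbb T=\big\{c_j^{[c_{j+1}-1]},\ \dots,\ c_2^{[c_3-1]},\ c_1^{[c_2-1]}\big\}.\tag{3}$$

The single spacing $b$ is the gap between the first two ULAs. Thus (2) is a $(5+j)$-ULA array with maximum IES $M$. The number of sensors is

$$Q=M+v+b+\tau,\qquad \tau=\sum_{i=2}^{j+1}(c_i-1).\tag{4}$$

In the six-ULA case the tail is simply $1^{[2b-1]}$. The case $j=0$ is a minor variant of IMISC, and we claim no novelty for it.

## IV. Analysis of DMISC

### A. Achievable uDOF

**Proposition 1.** The array (2) has $L\ge vM+(s+1)t-1$.

The proof is in Appendix A.

Suppose that $Q$ is large, $b=O(\sqrt Q)$ and $\tau=O(b)$. Choose $s\equiv1\pmod{2b}$ with $M=2Q/3+O(b)$, and determine $v$ from (4). The array is then of MISC type. Since $st=M^2/4-b^2$,

$$\mathrm{uDOF}\ge2MQ-\frac{3M^2}{2}-O(bQ)=\frac{2Q^2}{3}-O(bQ).\tag{5}$$

### B. Weight Function

By Lemma 1, the weighted sum $K$ is controlled by the IES set. With the parameters just chosen,

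$$G\le\sum_{i=1}^{j}\frac{c_{i+1}-1}{c_i^2}+\frac{Q}{(2b)^2}\,\mathbf 1\{2b\le D\}+O(1).\tag{6}$$

Define

$$F_0=Q,\qquad F_j=\min\big\{Q^{1/(2^{j+1}-1)},\ D^{1/(2^j-1)}\big\}\quad(j\ge1).$$

**Proposition 2.** For fixed $j\ge0$ and all large $Q$, there is a $(5+j)$-ULA DMISC array of MISC type with $G=O(F_j)$ and

$$\mathrm{uDOF}\ge\frac{2Q^2}{3}-O\big(QF_j^{\,2^j-1}\big).$$

The error term is $O(Q^{3/2})$ for every $j$, and $O(Q^{4/3})$ for six ULAs.

*Proof.* For $j=0$, use (5) with $b=1$. For $j\ge1$, put $\kappa=2\lceil F_j\rceil$ and take

$$c_{i+1}=\kappa c_i^2+1\quad(i<j),\qquad c_{j+1}=(\kappa+1)c_j^2+1.\tag{7}$$

Consecutive terms are coprime. The numbers $c_1,\dots,c_j$ are odd, so $c_{j+1}=2b$ is even. Moreover, $2b>F_j^{\,2^j-1}$ and $b=O(F_j^{\,2^j-1})=O(\sqrt Q)$, so (5) applies.

The sum in (6) is at most $j(\kappa+1)$. If the minimum defining $F_j$ is its second term, then $2b>D$. If it is the first term, then $Q/(2b)^2\le F_j$. In both cases $G=O(F_j)$. ∎

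### C. Lower Bound on the Coupling

Consider any $k$-ULA array. Number its ULAs so that their spacings satisfy $d_1\le d_2\le\cdots$. Let $n_i$ be the number of sensors in ULA $i$, and put

$$N_0=1,\qquad N_i=\max(n_1,\dots,n_i),\qquad Z=5k^2,\qquad\Gamma=Z^2.$$

The next lemma bounds each spacing by the sizes of the denser ULAs.

**Lemma 2.** If $L\ge\Gamma^2N_{i-1}^2$, then $d_i\le\Gamma N_{i-1}$. For $i=1$ the sharper bound $d_1\le\binom k2+1$ holds.

*Proof.* A positive lag below $d_1$ must join the nearest ends of two different ULAs. There are at most $\binom k2$ such lags, which settles $i=1$.

Let $i\ge2$ and $N=N_{i-1}$. By induction $d_{i-1}\le\Gamma N$, so the integer $n=ZNd_{i-1}$ satisfies $n\le Z\Gamma N^2\le L$. Suppose that $d_i>\Gamma N$. Call ULAs $1,\dots,i-1$ *fine* and the others *coarse*. We count the lags in $[1,n]$ produced by each pair of ULAs, allowing a ULA to be paired with itself.

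- Two fine ULAs each have aperture less than $Nd_{i-1}$. They give at most $2Nd_{i-1}=2n/Z$ lags.
- A fine and a coarse ULA give at most $N(n/d_i+1)\le2n/Z$ lags.
- Two coarse ULAs give at most $(n/d_i+1)^2\le2n^2/d_i^2+2\le4n/Z$ lags, because different ULAs do not interleave.

There are at most $k^2$ pairs, so at most $4n/5$ of these lags occur. This contradicts $n\le L$. ∎

**Proposition 3.** Let $0\le j<k$ and $\delta Q>1$. Suppose that $L\ge(\Gamma\delta Q)^2$ and that at least $k-j$ of the ULAs have at least $\delta Q$ sensors each. With $H=2\Gamma^2G$,

$$\delta Q\le H^{2^{j+1}-1}\qquad\text{or}\qquad D<\Gamma H^{2^j-1}.\tag{8}$$

If $j=0$ and $k\le5$, the first alternative holds.

*Proof.* Let $l$ be the first index with $n_l\ge\delta Q$. Then $l\le j+1$, and Lemma 2 gives $d_i\le\Gamma N_{i-1}$ for all $i\le l$.

Since lag 1 occurs, $G\ge1$. If $i\le l$ and $d_i\le D$, then $n_i-1\le Gd_i^2$, so $N_i\le HN_{i-1}^2$. By induction, $N_i\le H^{2^i-1}$ for all such $i$.

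If $d_l\le D$, this gives the first alternative. Otherwise, the first $i$ with $d_i>D$ satisfies $D<\Gamma N_{i-1}\le\Gamma H^{2^j-1}$. Finally, if $j=0$ and $k\le5$, then $l=1$ and $d_1\le11\le D$. ∎

To apply (8), we need to know how many ULAs must be long.

**Proposition 4.** For each $k$ there is $\varepsilon_k\in(0,1/6)$ with the following property. For large $Q$, every $k$-ULA array of MISC type with $\mathrm{uDOF}\ge(2/3-\varepsilon_k)Q^2$ has at least five ULAs with at least $\varepsilon_kQ$ sensors each.

The proof is in Appendix B.

### D. Optimal Coupling Leakage

**Theorem 1.** Fix $k$ and $c\in[2/3-\varepsilon_k,\,2/3)$. For large $Q$, consider the $k$-ULA arrays of MISC type with $\mathrm{uDOF}\ge cQ^2$. If $k\le4$, there are none. If $k\ge5$, their least leakage satisfies

$$E_{\min}\asymp\sqrt{F_{k-5}/Q}.$$

This order is attained by DMISC arrays with $\mathrm{uDOF}\ge2Q^2/3-O(Q^{3/2})$.

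*Proof.* Proposition 4 excludes $k\le4$. For $k\ge5$, it lets us apply Proposition 3 with $j=k-5$ and a small fixed $\delta$. Hence $G$ is at least a constant multiple of $F_{k-5}$. Proposition 2 gives the matching arrays, and Lemma 1 converts $G$ into $E$. ∎

For six ULAs the theorem reads

$$E_{\min}\asymp\min\big\{Q^{-1/3},\ \sqrt{D/Q}\big\}.$$

For $D=\infty$ and $k=5,6,7,8$, the optimal orders are $1$, $Q^{-1/3}$, $Q^{-3/7}$ and $Q^{-7/15}$.

The next theorem shows that accepting fewer uDOF than the nested array saves exactly three ULAs in this formula.

**Theorem 2.** Fix $k\ge2$ and $0<c<1/2$. For large $Q$, the least leakage of a $k$-ULA array with $\mathrm{uDOF}\ge cQ^2$ has order $\sqrt{F_{k-2}/Q}$, whether or not MISC type is required. The lower bound holds for every $c>0$.

*Proof.* If at most one ULA has $\delta Q$ or more sensors, then $L\le Q+k\delta Q^2$. Thus, for $\delta$ a small multiple of $k^{-4}$ depending on $c$, Proposition 3 applies with $j=k-2$. This gives the lower bound.

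For the upper bound, take $j=k-2$ and the tail given by (7), or the empty tail with $c_1=1$ if $j=0$. Use the IES set

$$\big\{M^{[v]},\ c_{j+1}^{[M-1]},\ \mathbb T\big\},$$

where $M\equiv1\pmod{c_{j+1}}$, $M=Q/2+O(\sqrt Q)$ and $v=Q-M-\tau$. Step 1 of Appendix A gives $L\ge vM=Q^2/4-o(Q^2)$. As in Proposition 2, $G=O(F_j)$. ∎

**Theorem 3.** Let $D=\infty$ and fix $0<c<2/3$. To obtain $\mathrm{uDOF}\ge cQ^2$ together with $E=O(Q^{-1/2})$, at least $(1-o(1))\log_2\log Q$ ULAs are necessary. DMISC achieves both with $\log_2\log Q+O(1)$ ULAs.

*Proof.* The condition on $E$ means $G=O(1)$. For necessity we may assume $k\le\log Q$. With $\delta$ as in the last proof, (8) gives $\log Q=O(2^k\log k)$, which proves the lower bound.

For sufficiency, put $c_1=1$ and $c_{i+1}=2c_i\lceil c_i/i^2\rceil+1$. These numbers are odd and at least double at each step. Therefore

$$\sum_i\frac{c_{i+1}-1}{c_i^2}\le\sum_i\Big(\frac2{i^2}+\frac2{c_i}\Big)<\infty.$$

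The numbers $y_i=c_i/(i+3)^2$ tend to infinity and satisfy $y_{i+1}\ge y_i^2$. Hence the last index $j$ with $c_j\le\sqrt Q$ is at most $\log_2\log Q+O(1)$.

Replace $c_{j+1}$ by $2b=ec_j+1$, where $e$ is the largest odd integer with $ec_j\le\sqrt Q$. This does not increase $c_{j+1}$, and it gives $b\asymp\sqrt Q$ and $\tau=O(b)$. Now (5) and (6) finish the proof. ∎

## V. Numerical Examples

The table compares IMISC with the six-ULA DMISC array for $D=100$ and $|a_1|=0.3$. The DMISC entries follow from Proposition 1 and Lemma 1. The IMISC entries use the uDOF formula of [1], together with $w(1)=2$ and $w(2i)\ge2(M/4+1-i)$, which are read from its IES set.

| $Q$ | Array | uDOF | $K$ | $E$ |
|---|---|---|---|---|
| 100 | IMISC | 6599 | $\ge14$ | $\ge0.156$ |
| 100 | DMISC, $b=2$, $s=29$ | $\ge6071$ | $\le8.7$ | $\le0.125$ |
| 1000 | IMISC | 665999 | $\ge136$ | $\ge0.154$ |
| 1000 | DMISC, $b=4$, $s=325$ | $\ge652711$ | $\le20.2$ | $\le0.061$ |

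These figures concern the array geometry. No direction-finding simulations were run.

## VI. Conclusion

The leakage of IMISC can be lowered from constant order to $O(Q^{-1/3})$ without changing its number of ULAs or the leading term of its uDOF. With coupling at all distances, no six-ULA array of MISC type and this uDOF level has leakage of smaller order. Theorem 1 gives the corresponding limit for every number of ULAs and every bandwidth $D\ge11$.

The constant $\varepsilon_k$ comes from a compactness argument and is not explicit. For uDOF constants between $1/2$ and $2/3-\varepsilon_k$, we have only the lower bound of Theorem 2 and the upper bound of Theorem 1. Interleaved ULAs are not covered by our lower bounds.

## Appendix A. Consecutive Part in the DCA of DMISC

Put $m=M/2=s+b=q+r$.

**Step 1: the tail.** Let $c$ and $c'$ be coprime. Adjacent runs $c^{[c'-1]}$ and $(c')^{[l]}$ produce the lags $xc+yc'$ with $0\le x<c'$ and $0\le y\le l$. These include every integer $n$ in

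$$\big[(c-1)(c'-1),\ c'(l+1)-1\big].$$

This is Sylvester's classical argument: choose $x$ with $xc\equiv n\pmod{c'}$, and note that the integer $y=(n-xc)/c'$ satisfies $-1<y<l+1$.

Apply this to successive runs, starting from $c_1=1$. The resulting intervals start at 0 and overlap. In (2) the last one ends at $2b(q+1)-1\ge m(b-1)$. It therefore remains to cover

$$m(b-1)\le n<vM+(s+1)t.$$

For $b=1$ this range starts at 0, so no tail is needed.

**Step 2: coordinates.** For integers $x\equiv y\pmod2$, write

$$\langle x,y\rangle=bx+my=sy+b(x+y)=ty+b(x-y)=\tfrac t2(y+x)+\tfrac s2(y-x).$$

Then $s=\langle-1,1\rangle$, $t=\langle1,1\rangle$, $2b=\langle2,0\rangle$ and $M=\langle0,2\rangle$. The *shift* $(x,y)\mapsto(x+M,y-2b)$ preserves the value. Since $\gcd(s,2b)=1$, every integer $n$ equals some $\langle x,y\rangle$ with

$$1-r\le x\le r+t-1,\tag{9}$$

a window of $M$ values.

Place the central ULA at $0,M,\dots,vM$. The other sensors outside the tail lie at $-(X_1\cup X_2)$ and $vM+(Y_1\cup Y_2)$, where

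$$X_1=\{\langle-i,i\rangle:0\le i\le q\},\qquad X_2=\{\langle r+1+2i,r-1\rangle:0\le i<q\},$$

$$Y_1=\{\langle i,i\rangle:0\le i\le r\},\qquad Y_2=\{\langle r+2i,r\rangle:0\le i\le q\}.$$

Here we used $qs+b=\langle r+1,r-1\rangle$. Each set below contains all $\langle x,y\rangle$ that satisfy its conditions.

| Set | Conditions |
|---|---|
| $Y_2-Y_1$ | $0\le y\le r$ and $0\le x-y\le t-1$ |
| $X_2-X_1$ | $-b\le y\le r-1$ and $s+1\le x+y\le M-2$ |
| $X_1+Y_1$ | $0\le x+y\le s+1$ and $0\le y-x\le t-1$ |
| $X_1+Y_2$ | $r\le y\le m$ and $s+1\le x+y\le M$ |
| $X_2+Y_1$ | $r-1\le y\le s$ and $2\le x-y\le t-1$ |

The first two sets lie in $\mathbb D$. The last three lie in $\mathbb D$ after $vM$ is added.

For $x$ in (9), let $h(x)=|x|$ if $x\le r$. Otherwise, let $h(x)$ be whichever of $r-1$ and $r$ has the parity of $x$. Then $\langle x,h(x)\rangle\in X_1\cup X_2\cup Y_1\cup Y_2$. Pairing this sensor with the central ULA gives $n\in\mathbb D$ whenever $h(x)\le y\le h(x)+2v$. Two cases remain.

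**Step 3: $y\le h(x)-2$.** If $x<0$, apply the shift. In either case we now have

$$0\le x<M,\qquad y\le\min(x,r-2),\qquad x+y\le M-2.$$

Also $y\ge-b$, since otherwise $n<bM-m(b+1)=m(b-1)$.

If $x+y\ge s+1$, then $n\in X_2-X_1$. Otherwise $x+y\le s-1$. Then $y\ge0$, because $y\le-1$ would give $n\le b(s-1)-s<m(b-1)$. Hence $n\in Y_2-Y_1$.

**Step 4: $y\ge h(x)+2v+2$.** Replace $y$ by $y-2v$, and put $n'=n-vM=\langle x,y\rangle$. Then $n'<(s+1)t$, $y\ge h(x)+2$ and $x+y\ge2$.

- Suppose $x-y\ge2$. Then $x>r$, $y\ge r+1$ and $x-y\le t-1$. From $n'>ty$ we get $y\le s$. Thus $n'\in X_2+Y_1$.

- Suppose $0\le y-x\le t-1$. If $x+y\le s+1$, then $n'\in X_1+Y_1$. Otherwise $x+y\ge s+3$ and $y>r$. From $n'\ge t(x+y)/2$ we get $x+y\le2s<M$. Also $y\le m$, since otherwise $n'\ge s(m+1)+b(s+3)>(s+1)t$. Thus $n'\in X_1+Y_2$.

- Suppose $y-x\ge t+1$. From $n'\ge t+s(y-x)/2$ we get $y-x\le2t-2$. The shifted pair $(x',y')$ has $x'-y'=2t-(y-x)\in[2,t-1]$. By (9), $y'\ge r+1$, and $n'>ty'$ gives $y'\le s$. Thus $n'\in X_2+Y_1$.

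This proves Proposition 1. ∎

## Appendix B. Necessity of Five Long ULAs

Notation in this appendix is local. We first pass to a continuous autocorrelation problem, a standard approach to difference bases (see [13]). The continuous problem leaves only one arrangement of the ULAs, which we then exclude by congruences.

**Step 1: the limit.** If Proposition 4 fails, there are $k$-ULA arrays of MISC type with $Q\to\infty$ and $L\ge(1/3-o(1))Q^2$, in which all but at most four ULAs have $o(Q)$ sensors.

Give each sensor mass $1/Q$, put the first sensor at 0, and divide positions by $Q^2$. Along a subsequence, the masses and endpoints of all ULAs converge. Each ULA of positive limiting mass becomes either a point mass (an *atom*) or a uniform measure on an interval (a *bar*). There are at most four such parts. Consecutive parts touch, because every IES is at most $Q$.

Lags within one ULA, and lags involving a ULA with $o(Q)$ sensors, number $o(Q^2)$. The remaining pairs converge weakly to the distribution of distances between different parts. Two atoms contribute a point mass to this distribution. An atom and a bar contribute a rectangular density, and two bars contribute a continuous trapezoidal density.

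Let $f$ be the sum of these densities. Since every lag up to $L$ occurs,

$$f\ge1\ \text{ almost everywhere on }(0,\Lambda),\qquad\Lambda=\sigma^2/3,\tag{10}$$

where $\sigma$ is the total mass. As $f$ is piecewise linear, (10) also holds for one-sided limits taken inside $(0,\Lambda)$. It is preserved when masses are scaled by $\lambda$ and lengths by $\lambda^2$.

For nonnegative $x,y,z$ with sum at most $\sigma$, we repeatedly use

$$xy<\Lambda,\qquad xy+yz+zx\le\Lambda.\tag{11}$$

Equality in the second inequality requires $x=y=z=\sigma/3$.

There must be an atom, since otherwise $f(0+)=0$. Suppose there are at most two bars. Grouping all atoms together, (11) gives $\int f\le\Lambda$. By (10), equality holds, there are exactly two bars, and $f$ is the indicator of $(0,\Lambda)$. This is impossible, because $f$ is a step function plus one nonzero continuous trapezoid.

So there is one atom $P$ and there are three bars $U,V,W$. Scale so that $P$ has mass 1. Let the bars have masses $u,v,w$, lengths $A,B,C$, and densities $\alpha=u/A$, $\beta=v/B$, $\gamma=w/C$. Put $S=1+u+w$, and note that $\Lambda\le A+B+C$. Up to reflection, the order of the parts is $U,P,V,W$ or $P,U,V,W$.

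In both orders, if $A<\min(B,\Lambda)$, then $f(A+)=\beta(1+u+\gamma\min(A,C))\ge1$. In that case

$$B\le vS,\quad\text{with equality only if }C\le A.\tag{12}$$

**Step 2: the order $U,P,V,W$ is impossible.** Here $f(0+)=\alpha+\beta\ge1$, so $\min(A,B)\le u+v<\Lambda$. Put $z=\Lambda-B$. We first show that

$$z>w(1+u).\tag{13}$$

If $B\le u+v$, this follows from (11) applied to $1,\ u+v,\ w$. Otherwise (12) applies, and $B+w(1+u)\le vS+w(1+u)\le\Lambda$. Equality would force $C\le A$, $v=w=1+u$ and $\beta=1/S<1/2$. Then $\alpha>1/2$, so $A+C<4u\le w^2=z$. This contradicts $\Lambda\le A+B+C$ and proves (13).

Adding the contributions of $PU$, $PW$, $UV$, $VW$ and $UW$ gives

$$\begin{aligned}f(\Lambda-)={}&\alpha\mathbf 1\{\alpha\le u/\Lambda\}+\gamma\mathbf 1\{\gamma\le w/z\}\\&+\min\{\alpha v,\ \beta(u-\alpha z)\}_++\min\{\gamma v,\ \beta(w-\gamma z)\}_+\\&+\min\{\alpha\gamma z,\ u\gamma,\ w\alpha,\ u\gamma+w\alpha-\alpha\gamma z\}_+ ,\end{aligned}$$

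where $x_+=\max(x,0)$. Let $\chi=1$ if the actual density $\alpha$ is at most $u/\Lambda$. Otherwise let $\chi=0$ and delete the first term.

Now regard the right side as a function of $(\alpha,\gamma)$, with the masses, $\beta$ and $z$ fixed. It is nondecreasing in $\alpha$ for $\alpha\le u/\Lambda$ and nonincreasing for $\alpha\ge u/z$. The same holds for $\gamma$, with thresholds $w/\Lambda$ and $w/z$. On the rectangle between these thresholds it equals

$$\chi\alpha\mathbf 1\{\alpha=u/\Lambda\}+\gamma+\beta(u-\alpha z)+\beta(w-\gamma z)+\alpha\gamma z.$$

This is convex in each variable separately. Hence $f(\Lambda-)$ is at most the largest of the four corner values

$$\frac{w(1+u)}z,\qquad\frac{w(1+u+v)}\Lambda,\qquad\frac{(\chi+v)u+(1+v)w+uwz/\Lambda}\Lambda,\qquad\frac wz+\frac{u(\chi+v+w)}\Lambda.$$

The first three are less than 1 by (13), (11) and $z<\Lambda$. If $\chi=0$, the fourth is less than $\frac1{1+u}+\frac u{1+u}=1$, by (13) and $(1+u)(v+w)<\Lambda$.

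If $\chi=1$, put $\theta=u(1+v+w)/\Lambda$. Then $\beta\ge1-\alpha>1-\theta$, so $(1-\theta)B<v$. If the fourth value were at least 1, we would also have $(1-\theta)z\le w$. Adding these gives $\Lambda<u(1+v+w)+v+w$, contrary to (11) applied to $1,\ u,\ v+w$.

Thus $f(\Lambda-)<1$, which contradicts (10).

**Step 3: the order $P,U,V,W$.** Place $P$ at 0. Here $f(0+)=\alpha\ge1$, so $A\le u<\Lambda$. We claim that

$$\Lambda\le B+\max\{A+w,\ w(1+u)\}.\tag{14}$$

This is clear if $\Lambda\le A+B$. Otherwise put $y=A+B+C-\Lambda\ge0$, and let $\mu(y)$ be the mass of $P,U,V$ in $[0,y]$. Then $1\le f(\Lambda-)=\gamma\mu(y)$, so

$$\Lambda\le A+B-y+w\mu(y).$$

The right side is piecewise linear in $y\ge0$ and is largest at $y=0$, $A$ or $A+B$. Its value at $A+B$ is $w(1+u+v)<\Lambda$. The other two values give (14).

Suppose that $B\le A$. Then $1\le f(A+)\le\beta+\alpha v+w\max(\alpha,\beta)$. If $\beta\le\alpha$, multiplying by $B$ gives $B\le v+u(v+w)$. If $\beta>\alpha$, the same bound holds because $B<v$. Therefore

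$$B+A+w\le\min\{u+(v+w)+u(v+w),\ 2u+w\}<\Lambda.$$

Indeed, the first entry reaches $\Lambda$ only when $u=v+w=1$, and then the second is less than $3=\Lambda$. Also $B+w(1+u)\le u+w+uw<\Lambda$. These two bounds contradict (14).

Hence $B>A$. Now (14), (12) and (11) give

$$\Lambda\le vS+\max\{u+w,\ w(1+u)\}\le\Lambda,$$

so equality holds throughout. In particular, $B=vS$ and $C\le A$.

If $\Lambda=B+w(1+u)$, then $w=1+u$ and $\Lambda>B+2u\ge A+B+C$, which is impossible. So $\Lambda=B+A+w$, and the equality conditions give

$$A=u,\qquad u+w=1,\qquad v=1,\qquad B=2,\qquad\Lambda=3.\tag{15}$$

**Step 4: congruences exclude (15).** Return to the integer arrays. Let $P,U,V,W$ now denote the four long ULAs, and put $N=|P|$. By (15), $0<u<1$, and the spacings $d_U,d_V$ of $U,V$ satisfy

$$d_U=(1+o(1))N,\qquad d_V=(2+o(1))N=|P|+|U|+|W|+o(N).$$

Let $R$ be the number of residue classes modulo $d_V$ occupied by $P\cup U$. Apart from $o(N^2)$ exceptions, each lag in $[N^2,\,3N^2/2]$ joins $V$ to $P\cup U\cup W$. Such lags occupy at most $R+|W|$ classes modulo $d_V$. Each class has $\Theta(N)$ integers in this interval, so only $o(N)$ classes can be missed. Hence

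$$R\ge|P|+|U|-o(N).\tag{16}$$

Next fix a small $\eta>0$. Apart from $O(\eta^2N^2)+o(N^2)$ exceptions, each lag in $[1,\eta N^2]$ joins $P$ to $U$. Each class modulo $d_U$ missed by $P$ forces $(\eta+o(1))N$ exceptions. Since $\eta$ is arbitrary, $P$ misses only $o(N)$ classes modulo $d_U$.

Let $g=\gcd(d_U,d_V)$. The ULA $U$ occupies at most $d_V/g$ classes modulo $d_V$, and by (16) at least $(u-o(1))N$. Thus $d_U/g\ge(u/2-o(1))N$. It follows that the integers $id_V$ with $uN/8\le i\le3uN/8$ are distinct modulo $d_U$.

For all but $o(N)$ of these $i$, there is therefore a sensor $p\in P$ such that $p+id_V$ lies in the class of $U$ modulo $d_U$. Different $i$ give different $p$. The point $p+id_V$ lies between $(u/4-o(1))N^2$ and $(3u/4+o(1))N^2$ to the right of $P$. This is inside the span of $U$, so the point is a sensor of $U$.

Thus at least $(u/4-o(1))N$ sensors of $P$ are congruent modulo $d_V$ to sensors of $U$. This contradicts (16) and proves Proposition 4. ∎
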